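# Upper confidence bounds for a small minimum mean squared error

Claude

*Autonomous unpublished manuscript*

**Abstract**

To show that the features $X\in[0,1]^d$ suffice to explain a response $Y\in[-1,1]$, one needs an upper confidence bound for the minimum mean squared error $L^*$. We determine how small such a bound can be. If $d\ge3$, the regression function has a given Lipschitz constant and $L^*\le\lambda$, then the best possible order for $n$ observations is

$$\lambda+\frac1n+n^{-4/d}+\left(\frac{\lambda}{n\log(e+\lambda n^{1+4/d})}\right)^{2/(d+2)}.$$

A single bound, valid without any smoothness assumption, attains this order for all $\lambda$. No bound does better, even if it need only be valid for Lipschitz regression functions. For a general class of predictors, the training error yields a distribution-free bound that is optimal up to logarithmic changes in the sample size and the noise level. For Hölder classes this determines the optimal order up to logarithmic factors.

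Key words: Confidence bound, mean squared error, minimax lower bound, nonparametric regression, training error.

MSC 2020: primary 62G08, secondary 62G15, 62C20.

## 1 Introduction

Let $(X,Y)$ take values in $[0,1]^d\times[-1,1]$, with an otherwise arbitrary distribution. Put $m(x)=\mathbf E\{Y|X=x\}$ and

$$L^*=\mathbf E\{(Y-m(X))^2\}=\min_f\mathbf E\{(Y-f(X))^2\}.$$

We observe $n$ independent copies of $(X,Y)$.

Devroye, Györfi, Schäfer and Walk [5] proposed estimating $L^*$ in order to decide, before fitting anything, whether the features are good enough. For Lipschitz $m$ they obtained the rate $\max\{n^{-1/2},n^{-2/(d+2)}\}$ by splitting the data. For $d\ge3$ they improved it to $\max\{n^{-1/2},n^{-2/d}\}$ by comparing responses along a permutation built from nearest neighbors. They also showed that there is no rate without assumptions.

In both of their proofs, smoothness serves only to control a nonnegative term. Adding $Cn^{-1/2}$ to either estimate therefore gives a statistic $U_n$ with

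$$\mathbf P\{L^*\le U_n\}\ge1-\alpha\tag{1}$$

for every distribution. We call such a statistic, possibly randomized, a **distribution-free bound**. A small value of $U_n$ certifies that the features suffice. However, the guarantee of [5] does not improve as $L^*$ becomes small. We ask how far it can be improved.

For a class $\mathcal F$ of predictors let

$$L_{\mathcal F}=\inf_{f\in\mathcal F}\mathbf E\{(Y-f(X))^2\}.$$

Then $L_{\mathcal F}\ge L^*$, with equality if $m\in\mathcal F$. The **certifiable error** $u_n(\lambda,\mathcal F)$ is the infimum of all $u$ for which some distribution-free bound satisfies

$$\mathbf P\{U_n\le u\}\ge1-\alpha\quad\text{whenever }L_{\mathcal F}\le\lambda.$$

Let $\mathcal F_1$ be the class of functions with a given Lipschitz constant $K>0$. For $0\le\lambda\le1$ put

$$\rho_n(\lambda)=\left(\frac{\lambda}{n\log(e+\lambda n^{1+4/d})}\right)^{2/(d+2)},\qquad r_n(\lambda)=\lambda+\frac1n+n^{-4/d}+\rho_n(\lambda).$$

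Both functions increase with $\lambda$. Theorems 1 and 2 show that for $d\ge3$, uniformly in $\lambda$,

$$c\,r_n(\lambda)\le u_n(\lambda,\mathcal F_1)\le C\,r_n(\lambda).$$

For example, if $d\ge4$ and $\lambda=n^{-\gamma}$ with $2/d<\gamma<1+4/d$, the order is exactly $(n^{1+\gamma}\log n)^{-2/(d+2)}$. This is polynomially smaller than $n^{-2/d}$. No regression estimate has worst-case excess error $o(n^{-2/d})$, even without noise, as random signs on a grid of about $2n$ points show. So one can certify an accuracy that one cannot learn to attain.

Theorem 3 concerns a general class $\mathcal F$. It encloses $u_n(\lambda,\mathcal F)$ between two values of a function defined by the training error, at sample sizes of order $n$ and $n\log n$. Theorem 4 evaluates this function, up to logarithmic factors, for Hölder smoothness $s>1$.

Later nearest neighbor estimates of $L^*$ are studied by Liitiäinen, Corona and Lendasse [11] and Devroye et al. [4]. For constant conditional variance and a regular design density, close pairs give faster rates; see Robins et al. [15], Shen et al. [16], Dobriban et al. [6] and Aronow and Lopatto [1]. In that model the minimax rate for Lipschitz $m$ is $\max\{n^{-1/2},n^{-4/(d+4)}\}$ [1]. These are worst-case rates over the noise level. We know of no earlier determination of the dependence on $\lambda$.

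A related problem is testing with fewer data than learning requires; see Kearns and Ron [8] and Kong and Valiant [9]. The term $n^{-4/d}$ is a birthday effect of the kind used in [8]. Our main concern is the term $\rho_n(\lambda)$, whose closest relative is the price of tolerance found by Canonne et al. [3] for discrete distributions. Our lower bounds use the moment matching method of Valiant and Valiant [17] and Wu and Yang [18], which Blais, Ferreira Pinto and Harms [2] applied to classes of functions. The alternating weights in Section 3 follow an idea from estimating the number of unseen species [13], [18].

Throughout, $0<\alpha\le1/10$ is fixed and $n\ge n_0$. The positive constants $n_0,c,C,\dots$ depend only on $d,K,\alpha$ and, in Section 5, on $s$. The values of $c$ and $C$ may change from line to line.

## 2 A lower bound at every noise level

The lower bound holds even for procedures that rely on the Lipschitz assumption.

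**Theorem 1** *Let $d\ge3$, and let $U_n$ satisfy (1) for all distributions with $m\in\mathcal F_1$. For every $\lambda\in[0,1]$ there is a distribution with $m\in\mathcal F_1$ and $L^*\le\lambda$ such that*

$$\mathbf P\{U_n\ge c\,r_n(\lambda)\}\ge1/2.$$

We need two tools, which will be used again in Section 4.

**Lemma 1** *Let $D\ge2$ be an integer, $I_D=[1/(20D),D/20]$ and $0\le x_0\le1/(50D)$. There is a signed measure $\tau$, the sum of a unit mass at $x_0$ and a finitely supported signed measure on $I_D$ of total variation at most $6$, such that $\int d\tau=0$ and*

$$\sum_{r\ge0}\left|\int e^{-x}\frac{x^r}{r!}\,\tau(dx)\right|\le7\cdot2^{-D}.\tag{2}$$

**Proof.** Map $I_D$ affinely onto $[-1,1]$. Let $z_0,\dots,z_D\in I_D$ correspond to the extreme points of the Chebyshev polynomial $T_D$, and let $l_0,\dots,l_D$ be the Lagrange polynomials of these nodes. Then

$$\tau=\delta_{x_0}-\sum_il_i(x_0)\delta_{z_i}$$

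annihilates polynomials of degree at most $D$. The image $y_0$ of $x_0$ satisfies $1<|y_0|\le1+3/D^2$. The numbers $l_i(x_0)$ alternate in sign, as do the values $\pm1$ of $T_D$ at the nodes. Hence

$$\sum_i|l_i(x_0)|=|T_D(y_0)|\le\cosh\sqrt6<6.$$

Expanding $e^{-x}$ bounds the left side of (2) by $7\sum_{j>D}(D/10)^j/j!\le7\cdot2^{-D}$. □

The second tool is Poissonization. Let $\Lambda_0,\Lambda_1$ be random finite measures whose total masses $|\Lambda_i|$ are at least $2n$ with probability $1-o(1)$, and put $P_i=\Lambda_i/|\Lambda_i|$. Given $\Lambda_i$, let $\Pi_i$ be a Poisson process with intensity $\Lambda_i$. With probability $1-o(1)$ it has at least $n$ points, and $n$ of them chosen at random form a sample from $P_i$. So the total variation distances satisfy

$$\mathrm{TV}(\mathbf EP_0^{\,n},\mathbf EP_1^{\,n})\le\mathrm{TV}(\Pi_0,\Pi_1)+o(1).\tag{3}$$

**Proof of Theorem 1.** It suffices to treat the four terms of $r_n(\lambda)$ separately.

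For the first, let $X$ be constant and $Y=\pm\sqrt\lambda$ with a fair sign. For the second, compare $Y=0$ with a response that equals each of $\pm1$ with probability $1/(40n)$ and is zero otherwise. The latter has $L^*=1/(20n)$, and the two samples are at distance at most $1/20$.

For the other two terms, take a grid of $k=q^d$ points with spacing $1/q$, and put $a=\min\{1,K\}/(2q)$. Call a grid point *noisy* if its response is $\pm a$ with a new fair sign at each visit. Call it *quiet* if one fair sign is drawn in advance and used at all visits. Every function from the grid to $\{-a,0,a\}$ extends to a member of $\mathcal F_1$, so $m\in\mathcal F_1$ in all cases below. Moreover, $L^*$ is $a^2$ times the probability of the noisy points.

Let $X$ be uniform on the smallest such grid with $k\ge10n^2$. Making all points quiet and making all points noisy give samples at distance at most $n^2/(2k)\le1/20$. This yields the term $n^{-4/d}$.

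It remains to treat $\rho=\rho_n(\lambda)$, and we may assume $0<\lambda\le\rho$. Put

$$t=\lambda n^{1+4/d},\quad q=\lceil b\rho^{-1/2}\rceil,\quad x_0=\frac{6n}k,\quad D=\lceil\log_2(12600(e+t))\rceil,$$

where $b\ge1$ is a large constant. By the definition of $\rho$,

$$\frac{n^2}k\le t^{d/(d+2)}\le e+t,\qquad Dx_0\le Cb^{-d}\frac\lambda\rho,\qquad c\rho/b^2\le a^2\le\rho.\tag{4}$$

For large $b$ we have $Dx_0\le1/50$. Take $\tau$ from Lemma 1 and define

$$\sigma(dx)=\frac{x_0^2}{2x^2}\,\tau(dx),$$

with positive and negative parts $\sigma_+,\sigma_-$. Then $\sigma(\{x_0\})=1/2$ and $|\sigma|(I_D)\le3(20Dx_0)^2\le1/2$.

Give each grid point, independently, a weight in $dx$ and the color $\pm$ with probability $\sigma_\pm(dx)$. With the remaining probability give it weight zero. The weights form the $X$-marginal of both $\Lambda_0$ and $\Lambda_1$. In $\Lambda_1$, color $+$ is noisy and color $-$ is quiet. In $\Lambda_0$ the roles are exchanged.

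The responses at a noisy and at a quiet point have the same law if the point is visited at most once. By independence of the grid points, (2) and (4),

$$\mathrm{TV}(\Pi_0,\Pi_1)\le k\sum_{r\ge2}\left|\int e^{-x}\frac{x^r}{r!}\,\sigma(dx)\right|\le\frac72kx_0^2\,2^{-D}=126\,\frac{n^2}k\,2^{-D}\le0.01.$$

The number of points of weight $x_0$ is binomial$(k,1/2)$, and $k\ge n$. So their total weight lies in $[2n,6n]$ with probability $1-o(1)$. All of them have color $+$.

The total weight of the other points has mean at most $60Dkx_0^2=360nDx_0$. With probability at least $0.99$ it is therefore at most $36000nDx_0\le720n$. When both events occur,

$$L^*(P_1)\ge a^2/363,\qquad L^*(P_0)\le18000\,a^2Dx_0\le\lambda,\tag{5}$$

where the last step follows from (4) for large $b$.

By (1), the event $\{U_n\ge a^2/363\}$ has probability at least $0.89-o(1)$ under $\mathbf EP_1^{\,n}$. By (3), it has probability at least $0.88-o(1)$ under $\mathbf EP_0^{\,n}$. Hence its probability is at least $1/2$ for some realization of $P_0$ with $L^*\le\lambda$. □

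If $\lambda$ is a small multiple of $(n\log n)^{-2/d}$, the two values in (5) differ by at least $\lambda$. So for $d\ge4$ the worst-case estimation rate $n^{-2/d}$ of [5] cannot be improved by more than a factor of order $(\log n)^{2/d}$. The polynomial gains in the next section occur at smaller noise levels.

## 3 A bound based on discordant pairs

Two observations with close features and distant responses are evidence of noise. We count such pairs at all scales.

**Theorem 2** *Let $d\ge3$. There is a randomized statistic $U_n$, whose construction uses only $n,d,K$ and $\alpha$, such that for every distribution on $[0,1]^d\times[-1,1]$,*

$$\mathbf P\{L^*\le U_n\le C\,r_n(L_{\mathcal F_1})\}\ge1-\alpha.$$

Let $\mathcal A_j$, $j\ge0$, be the nested partitions of $[0,1]^d$ into cubes of side $2^{-j}$. Put $a_j=\max\{1,K\sqrt d\}\,2^{-j}$. Two observations in a cube $A\in\mathcal A_j$ are **discordant** if their responses satisfy

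$$2a_j<|y-y'|\le8a_j.$$

A given pair is discordant at no more than two levels $j$. Let $p_A=\mathbf P\{X\in A\}$. Let $\theta_A$ be the probability that two independent observations conditioned to lie in $A$ are discordant, with $\theta_A=0$ if $p_A=0$. Put

$$V_J=\sum_{j=0}^Ja_j^2\sum_{A\in\mathcal A_j}p_A\theta_A.$$

**Lemma 2** *For every $J\ge0$, we have $L^*\le8a_J^2+128V_J$ and $V_J\le11L_{\mathcal F_1}$.*

**Proof.** Let $Y^{(j)}$ be a response drawn independently from the cube of $\mathcal A_j$ that contains $X$. Put $q_j=\mathbf P\{|Y-Y^{(j)}|>2a_j\}$, so that $q_0=0$. Suppose that $Y,Y'$ are conditionally i.i.d., given either $X$ or its cube in $\mathcal A_{j+1}$. Comparing both with $Y^{(j)}$ gives

$$\mathbf P\{|Y-Y'|>4a_j\}\le2q_j.$$

The second kind of conditioning yields $q_{j+1}\le\sum_{A\in\mathcal A_{j+1}}p_A\theta_A+2q_j$. Multiplying by $a_{j+1}^2=a_j^2/4$ and summing, we get $\sum_{j\le J}a_j^2q_j\le2V_J$. The first kind then yields

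$$2L^*=\mathbf E(Y-Y')^2\le16a_J^2+\sum_{j\le J}64a_j^2\cdot2q_j\le16a_J^2+256V_J.$$

Any $f\in\mathcal F_1$ varies by at most $a_j$ on a cube of $\mathcal A_j$. So one member of a discordant pair has a residual larger than $a_j/2$, and

$$V_J\le2\sum_ja_j^2\,\mathbf P\{|Y-f(X)|>a_j/2\}\le\tfrac{32}3\,\mathbf E(Y-f(X))^2.\qquad\square$$

We now define the statistics. Use only a Poisson number of observations, with mean $\nu=n/2$. In the analysis the data sequence is infinite, and we discard at the end the event that more than $n$ observations are needed.

The number $N_A$ of observations in $A$ is Poisson with mean $x_A=\nu p_A$. Split them in order of arrival into $\lfloor N_A/2\rfloor$ disjoint pairs, and let $Z_A$ count the discordant ones. Let $\phi_A$ be the proportion of discordant pairs among all $\binom{N_A}2$ pairs, with $\phi_A=0$ if $N_A\le1$.

The candidate values for the bound are those numbers

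$$\delta=C_02^i(n^{-1}+n^{-4/d}),\qquad i=0,1,\dots,$$

that do not exceed $1$. Given $\delta$, choose $J$ with $\delta/4<a_J^2\le\delta$. For $j\le J$ put

$$\kappa_j=\frac{a_j^2}{\nu\delta},\qquad\beta_j=\kappa_j+2^{jd}\kappa_j^2,\qquad\ell_j=\frac18\log\frac1{\beta_j},\qquad w_j=\kappa_j+\frac{2^{jd}\kappa_j^2}{\ell_j}.$$

We have

$$\varepsilon:=\max_{j\le J}\beta_j\le C\left(\frac1{n\delta}+\frac1{n^2\delta^2}+\frac1{n^2\delta^{d/2}}\right)\le\frac C{C_02^i}.\tag{6}$$

So for large $C_0$ all $\ell_j$ are at least $1$, and $w_j\le\beta_j$. Define $g_j(0)=g_j(1)=0$ and

$$g_j(N)=N2^{-N}+(-1)^N\frac{\ell_j^{N-1}N!}{(2N-1)!},\qquad N\ge2.$$

The statistic belonging to $\delta$ is $S_\delta=S'+S''$, where

$$S'=\sum_{j\le J}\kappa_j\sum_{A\in\mathcal A_j}Z_A,\qquad S''=\sum_{j\le J}w_j\sum_{A\in\mathcal A_j}g_j(N_A)\phi_A.$$

The alternating part of $g_j$ produces the logarithm in $\rho_n$. Indeed, if $N$ is Poisson with mean $x$, the sine series gives

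$$\mathbf Eg_j(N)=\mathbf E\{N2^{-N}I_{[N\ge2]}\}+xe^{-x}\left(1-\frac{\sin\sqrt{\ell_jx}}{\sqrt{\ell_jx}}\right).\tag{7}$$

Both terms are nonnegative, and their sum is at most $3x$. For $x\le1$ the second is at least $cx\min\{1,\ell_jx\}$, whereas a plain count of pairs has mean of order $x^2$.

**Proof of Theorem 2.** Note that $V_J/\delta=\sum_{j\le J}\sum_{A\in\mathcal A_j}\kappa_jx_A\theta_A$.

*Step 1: The mean is large if $L^*$ is large.* Call $A\in\mathcal A_j$ light if $\kappa_jx_A<2^{-jd}$. Each light cube lies in a maximal light cube. If $B\in\mathcal A_l$ is such a maximal cube, then $B$ and all its subcubes contribute at most $\frac43\kappa_lx_B\le\frac43\mathrm{vol}(B)$ to $V_J/\delta$. The maximal light cubes are disjoint, so all light cubes together contribute at most $4/3$.

If $x_A\ge1$, then $\mathbf EZ_A=\theta_A\mathbf E\lfloor N_A/2\rfloor\ge cx_A\theta_A$. If $x_A<1$ and $A$ is not light, then $w_j\min\{1,\ell_jx_A\}\ge\kappa_j$, and (7) gives

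$$w_j\mathbf E\{g_j(N_A)\phi_A\}=w_j\theta_A\mathbf Eg_j(N_A)\ge c\kappa_jx_A\theta_A.$$

All terms of $S_\delta$ have nonnegative mean. Together with Lemma 2 this shows

$$V_J\le C\delta(1+\mathbf ES_\delta),\qquad L^*\le C_1\delta(1+\mathbf ES_\delta),\tag{8}$$

where we take $C_1\ge1$.

*Step 2: The mean is small if a Lipschitz function fits well.* Write $\lambda=L_{\mathcal F_1}$. Since $\mathbf EZ_A\le x_A\theta_A/2$ and $\mathbf Eg_j(N_A)\le3x_A$,

$$\mathbf ES_\delta\le\frac{4V_J}\delta\max_{j\le J}\frac{w_j}{\kappa_j}\le\frac{44\lambda}\delta\left(1+\max_{j\le J}\frac{2^{jd}\kappa_j}{\ell_j}\right).$$

From $\beta_{j-1}\le4\beta_j$ we get $\ell_J\le(1+J-j)\ell_j$. As $d\ge3$, the sequence $2^{jd}\kappa_j$ grows geometrically. The last maximum is therefore at most $C\delta^{-d/2}/(n\ell_J)$.

Put $M=n^2\delta^{d/2}\in[e,n^2]$. Then $\beta_J\le C(1/n+1/M)\le CM^{-1/2}$, and hence $\ell_J\ge c\log M$.

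Now let $\delta\ge C_2r_n(\lambda)$, with $C_2\ge\max\{e,C_0\}$. With $t=\lambda n^{1+4/d}$,

$$M\ge e\max\{1,t/\log(e+t)\}^{d/(d+2)},$$

so that $\log M\ge c\log(e+t)$. For large $C_2$ it follows that

$$\mathbf ES_\delta\le C\frac\lambda\delta+C\left(\frac{\rho_n(\lambda)}\delta\right)^{(d+2)/2}\le\frac12.\tag{9}$$

*Step 3: The variance.* Conditioning on $N_A$ gives $\mathbf{Var}Z_A\le2x_A\theta_A$. Cubes of the same level are independent. By the Cauchy–Schwarz inequality over the levels and (8),

$$\mathbf{Var}S'\le\Big(\sum_j\kappa_j\Big)\frac{2V_J}\delta\le C\varepsilon(1+\mathbf ES_\delta).$$

For $S''$ we use the Poincaré inequality for Poisson processes ([10], Chapter 18). It states that if $\Pi$ has intensity $\nu P$ and $F(\Pi)$ is square integrable, then

$$\mathbf{Var}F(\Pi)\le\nu\int\mathbf E\{(\Delta_zF)^2\}\,P(dz),$$

where $\Delta_zF$ is the change in $F$ caused by adding the point $z$.

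Adding $z$ affects only the chain of cubes $A_0\supset\dots\supset A_J$ that contain its feature vector. Write $N_j,\phi_j$ for $N_{A_j},\phi_{A_j}$, and put $H=\sum_jw_j|g_j(N_j)|\phi_j$. Then $|\Delta_zS''|$ is at most the sum of the values of $H$ before and after the addition.

Since $(2N-1)!\ge N!(N-1)!$, we have $|g_j(N)|\le2e^{2\ell_j}N2^{-N}$. Also, $w_je^{4\ell_j}\le\sqrt\varepsilon$. Thus

$$H^2\le4\sqrt\varepsilon\,\Big(\sum_jN_j^22^{-N_j}\phi_j\Big)\Big(\sum_jw_j2^{-N_j}\phi_j\Big).$$

Cubes of the chain with the same count contain the same observations, and each pair is discordant at no more than two levels. So the first sum is at most $2\sum_NN^22^{-N}=12$.

Take the expectation of the second sum and integrate it against $\nu P(dz)$. After the addition, a cube $A\in\mathcal A_j$ contributes

$$w_j\theta_Ax_A\mathbf E\{2^{-N_A-1}I_{[N_A\ge1]}\}=w_j\theta_A\mathbf E\{N_A2^{-N_A}I_{[N_A\ge2]}\}\le w_j\theta_A\mathbf Eg_j(N_A).$$

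Before the addition it contributes at most twice as much. Therefore $\mathbf{Var}S''\le C\sqrt\varepsilon\,\mathbf ES''$, and

$$\mathbf{Var}S_\delta\le C\sqrt\varepsilon\,(1+\mathbf ES_\delta).\tag{10}$$

*Step 4: The bound.* Choose $C_0$ large. By (6), (10) and Chebyshev's inequality summed over $i$, with probability at least $1-\alpha$ at most $n$ observations are needed and

$$|S_\delta-\mathbf ES_\delta|\le(1+\mathbf ES_\delta)/4\quad\text{for all candidates }\delta.$$

Define

$$U_n=3C_1\min\{\delta:S_\delta\le1\}.$$

Put $U_n=1$ if there is no such candidate or if more than $n$ observations are needed.

On the above event, $S_\delta\le1$ implies $\mathbf ES_\delta\le5/3$, so $L^*\le U_n$ by (8). If $C_2r_n(\lambda)\le1/2$, some candidate lies between $C_2r_n(\lambda)$ and $2C_2r_n(\lambda)$, and it has $S_\delta\le1$ by (9). Otherwise we use $U_n\le3C_1$. In both cases $U_n\le6C_1C_2r_n(\lambda)$. □

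## 4 Bounds based on the training error

Now let $\mathcal F$ be any nonempty class of measurable functions. To ensure measurability, assume that its members are pointwise limits of sequences from a countable subclass. The **training error** on $N$ observations is

$$R_N=\inf_{f\in\mathcal F}\frac1N\sum_{i=1}^N(Y_i-f(X_i))^2.$$

The largest amount of noise that is compatible with a training error of at most $\lambda$ is

$$\psi_N(\lambda)=\sup\{L^*(Q):Q^N\{R_N\le\lambda\}\ge1/2\}.$$

Here $Q$ ranges over all distributions on $[0,1]^d\times[-1,1]$, and $\sup\emptyset=0$. The next theorem shows that no use of the data is much better than looking at the training error.

**Theorem 3** *Put $D=\lceil2\log_2n\rceil$ and $b=\lceil\log_2(1/\alpha)\rceil$. For $n\ge n_0(\alpha)$, every class $\mathcal F$ as above and every $\lambda\ge0$,*

$$\frac14\,\psi_{240nD}\left(\frac\lambda{6D^2}\right)\le u_n(\lambda,\mathcal F)\le\psi_{\lfloor n/b\rfloor}\left(\frac{b\lambda}\alpha\right).$$

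*One distribution-free bound achieves the right side for all $\lambda$.*

The closest result is that of Müller, Luo and Barber [12] on lower confidence bounds for $L_{\mathcal F}$. It involves the training error on $N\gg n^2$ observations, and they show that this size is needed when the distribution $Q$ is prescribed. We reach $N$ of order $n\log n$ by mixing $Q$ with random atoms, at the cost of a factor $4$ in the error.

**Proof.** For the upper bound, take $b$ disjoint blocks of $n'=\lfloor n/b\rfloor$ observations. Let $R$ be the largest of their training errors, and put $U_n=\psi_{n'}(R)$. If $\lambda_0$ is the smallest median of $R_{n'}$, then $\psi_{n'}(\lambda_0)\ge L^*$ and $\mathbf P\{R<\lambda_0\}\le2^{-b}\le\alpha$. Since $\psi_{n'}$ is nondecreasing, (1) follows. Moreover, $\mathbf ER\le bL_{\mathcal F}$, and Markov's inequality gives the claim.

For the lower bound, put $N=240nD$ and take any $Q$ with $Q^N\{R_N\le\lambda/(6D^2)\}\ge1/2$. Apply Lemma 1 with $x_0=0$. The parts $\tau_+$ and $\tau_-$ have the same mass, which lies in $[1,7/2]$. Let $\{(W_i,Z_i)\}$ and $\{(W_i',Z_i')\}$ be Poisson processes with intensities

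$$\frac{3n}x\,\tau_-(dx)\,Q(dz)\quad\text{and}\quad\frac{3n}x\,\tau_+(dx)\,Q(dz),\qquad x\in I_D,$$

respectively. Define

$$\Lambda_0=\sum_iW_i\delta_{Z_i},\qquad\Lambda_1=3nQ+\sum_iW_i'\delta_{Z_i'}.$$

Both total masses have mean in $[3n,10.5n]$ and variance at most $nD$. So they lie in $[2n,12n]$ with probability $1-o(1)$. All $o(1)$ terms here are uniform in $Q$ and $\mathcal F$.

In $\Pi_0$, the atom $Z_i$ is observed a Poisson$(W_i)$ number of times. By the marking theorem, the atoms observed exactly $r$ times, $r=1,2,\dots$, form independent Poisson processes with intensities

$$\left(3n\int e^{-x}\frac{x^{r-1}}{r!}\,\tau_-(dx)\right)Q.$$

The same representation holds for $\Pi_1$ with $\tau_+$ in place of $\tau_-$; the unit mass of $\tau_+$ at zero accounts for the part $3nQ$. Poisson processes with intensities $vQ$ and $v'Q$ are at distance at most $|v-v'|$. Hence (2) gives

$$\mathrm{TV}(\Pi_0,\Pi_1)\le21n2^{-D}=o(1).\tag{11}$$

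If $|\Lambda_1|\le12n$, then $P_1\ge Q/4$ as measures, and so $L^*(P_1)\ge L^*(Q)/4$.

The number of terms in $\Lambda_0$ is Poisson with mean at most $210nD$, so it is at most $N$ with probability $1-o(1)$. We may take the $Z_i$ to be the first members of an i.i.d. sequence from $Q$. Since $W_i\le D/20$, with probability at least $1/2-o(1)$,

$$L_{\mathcal F}(P_0)\le\frac D{40n}\,NR_N=6D^2R_N\le\lambda.$$

Suppose that a distribution-free bound achieves some $u<L^*(Q)/4$ in the definition of $u_n(\lambda,\mathcal F)$. Then $\{U_n\le u\}$ has probability at least $0.45-o(1)$ under $\mathbf EP_0^{\,n}$, and at most $0.1+o(1)$ under $\mathbf EP_1^{\,n}$. This contradicts (3) and (11). □

The construction also applies to distribution-free property testing.

**Corollary 1** *Let $\mathcal F$ consist of $\{0,1\}$-valued functions, and consider distributions for which $Y$ is a $\{0,1\}$-valued function of $X$. Suppose that a test based on $n\ge n_0$ observations accepts with probability at least $0.9$ whenever $Y=f(X)$ a.s. for some $f\in\mathcal F$, and rejects with probability at least $0.9$ whenever $L_{\mathcal F}\ge\epsilon/4$. If $L_{\mathcal F}\ge\epsilon$, then with probability greater than $1/2$ no $f\in\mathcal F$ fits all of $240n\lceil2\log_2n\rceil$ observations. Here $n_0$ is an absolute constant.*

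**Proof.** Apply the construction to a distribution $Q$ that violates the conclusion. Both $P_0$ and $P_1$ live on the same graph as $Q$. With probability $1-o(1)$ we have $L_{\mathcal F}(P_1)\ge\epsilon/4$. With probability at least $1/2-o(1)$, some $f\in\mathcal F$ fits $P_0$ exactly. The same contradiction follows. □

Thus tests with two-sided error save at most a logarithmic factor over tests with one-sided error, apart from the factor $4$ in the distance. Goldreich and Ron [7] obtained an essentially quadratic relation, for one-sided testing under the uniform distribution. Blais, Ferreira Pinto and Harms [2] obtained near-linear relations for classes with strong shattering properties.

## 5 Smoother predictors

For $s>1$, let $\mathcal F_s$ be the class of functions whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $K$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $K$. Put

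$$r_{n,s}(\lambda)=\lambda+\frac1n+n^{-2(s+1)/d}+\left(\frac\lambda{n^s}\right)^{2/(d+2)}.$$

**Theorem 4** *For $s>1$, $d\ge1$ and $0\le\lambda\le1$,*

$$c\,(\log n)^{-C}\,r_{n,s}(\lambda)\le u_n(\lambda,\mathcal F_s)\le C\,r_{n,s}(\lambda)\log n.$$

Unlike Theorems 1 and 2, this leaves a logarithmic gap. Also, the lower bound uses the definition of $u_n$ in full: validity is required for all distributions, and $m$ need not belong to $\mathcal F_s$.

The upper bound corrects the difference of a close pair by polynomial interpolation. This idea is used in [1] and [6] for regular design densities. The next lemma needs no assumption on the design.

**Lemma 3** *Let $p$ be the dimension of the space of polynomials of degree less than $s$. Let $\xi_1,\dots,\xi_{p+2}$ be i.i.d. in a subcube of $[0,1]^d$ of side $h$, and let $0<t\le1$. With probability at least $ct^d$ there are $c_1,\dots,c_p\in[-t,t]$ such that*

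$$\Big|f(\xi_{p+1})-f(\xi_{p+2})-\sum_{i\le p}c_if(\xi_i)\Big|\le C_3th^s\quad\text{for all }f\in\mathcal F_s.\tag{12}$$

**Proof.** Let $\Phi(x)\in\mathbb R^p$ be the vector of monomials of degree less than $s$. Let $G$ be the set of $x$ in the subcube for which $\Phi(x)$ is a linear combination of $\Phi(\xi_1),\dots,\Phi(\xi_p)$ with coefficients in $[-1,1]$.

From any finite family of vectors one can select a basis of their span with maximal volume. By Cramer's rule, all members of the family then have coordinates in $[-1,1]$. Applying this to all $p+2$ vectors and using exchangeability, we get

$$\mathbf P\{\xi_{p+1},\xi_{p+2}\in G\}\ge\binom{p+2}2^{-1}.$$

Applying it to the first $p$ vectors, we get polynomials $\pi_1,\dots,\pi_p$ of degree less than $s$, depending only on $\xi_1,\dots,\xi_p$, such that $\Phi(x)=\sum_i\pi_i(x)\Phi(\xi_i)$ and $|\pi_i(x)|\le p$ on $G$.

Partition $G$ according to the integer parts of all $\pi_i(x)/t$ and of all coordinates of $x/(th)$. These are determined by the signs of at most $C/t$ polynomials of bounded degree. For fixed $d$ and fixed degree, $k$ polynomials in $d$ variables realize $O(k^d)$ sign vectors in $\{-,0,+\}^k$ (Pollack and Roy [14]). So there are at most $Ct^{-d}$ parts. Conditioning on $\xi_1,\dots,\xi_p$ and using the Cauchy–Schwarz inequality, we see that $\xi_{p+1}$ and $\xi_{p+2}$ lie in the same part with probability at least $ct^d$.

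In that case put $c_i=\pi_i(\xi_{p+1})-\pi_i(\xi_{p+2})$. The functional in (12) vanishes on polynomials of degree less than $s$. On the subcube, the Taylor remainder of $f$ is bounded by $Ch^s$ and its gradient by $Ch^{s-1}$. Since $|\xi_{p+1}-\xi_{p+2}|\le\sqrt d\,th$, (12) follows. □

**Proof of Theorem 4.** The lower bound $c(\lambda+1/n)$ follows from the first two examples in the proof of Theorem 1. By Theorem 3, it remains to show that for large $N$,

$$\frac c{(\log N)^{2s/d}}\left(N^{-2(s+1)/d}+\Big(\frac\lambda{N^s}\Big)^{2/(d+2)}\right)\le\psi_N(\lambda)\le C\,r_{N,s}(\lambda)\log N.\tag{13}$$

The left inequality is needed for $\lambda\le1$ and the right one for all $\lambda\ge0$.

*The upper bound in (13).* Let $Q^N\{R_N\le\lambda\}\ge1/2$. Generate each response by drawing $Y^+,Y^-$ conditionally i.i.d. given $X$ and selecting one of them by a fair coin. For $0<a\le1$ put $w=w(a)=\mathbf P\{|Y^+-Y^-|>a\}$ and $M=Nw$. We claim that

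$$\min\{M,M^{s+1}a^d\}\le C(1+N\lambda/a^2).\tag{14}$$

We may assume $M\ge4$. Take a Poisson$(N/2)$ number of observations, which is at most $N$ with probability $1-o(1)$, and retain those with $|Y^+-Y^-|>a$. Their total intensity is $M/2$.

Partition $[0,1]^d$ into at most $M/4$ cubes of side $h=1/\lfloor(M/4)^{1/d}\rfloor$. By independent splitting, a cube of intensity $x$ supplies $\lfloor x\rfloor$ independent groups, each with a Poisson$(1)$ number of i.i.d. observations. There are at least $M/4$ groups in all.

Let $t=\min\{1,a/(4C_3h^s)\}$. With probability at least $ct^d$, a given group has $p+2$ members and satisfies (12). Changing the coin of member $p+1$ changes

$$Y_{p+1}-Y_{p+2}-\sum_{i\le p}c_iY_i$$

by more than $a$. So with conditional probability at least $1/2$ this expression exceeds $a/2$ in absolute value. Every $f\in\mathcal F_s$ then has residual sum of squares at least $a^2/(16(p+2))$ on the group.

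The number of such groups is a sum of independent indicators. Its mean $v$ satisfies

$$v\ge cMt^d\ge c\min\{M,M^{s+1}a^d\}.$$

If $v\ge16$, Chebyshev's inequality gives $NR_N\ge ca^2v$ with probability greater than $1/2$, whence $N\lambda\ge ca^2v$. This proves (14).

By (14), at least one of the following holds:

$$a^2w\le C(\lambda+1/N),\qquad a^dw^{s+1}\le CN^{-s-1},\qquad a^{d+2}w^{s+1}\le C\lambda N^{-s}.$$

Since $a,w\le1$, we have $(a^2w)^{\max\{k/2,\,s+1\}}\le a^kw^{s+1}$ for $k=d$ and $k=d+2$. Also, $(\lambda N^{-s})^{1/(s+1)}\le\lambda+1/N$. So $a^2w(a)\le Cr_{N,s}(\lambda)$ in each case, and

$$L^*(Q)=\int_0^2a\,w(a)\,da\le\frac1N+\int_{N^{-1/2}}^1a\,w(a)\,da+2w(1)\le Cr_{N,s}(\lambda)\log N.$$

*The lower bound in (13).* We interpolate pure noise by products of linear factors, a device also used in [1]. Partition $[0,1]^d$ into cubes of side $h=1/\lceil(N\log N)^{1/d}\rceil$, each with local coordinates $u\in[0,1]^d$. Let $X$ be uniform on the set where $u\in[1/4,3/4]^d$. Let $Y=\pm a$ with an independent fair sign, so that $L^*=a^2$.

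Fix a smooth function $\chi$ supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Let $u_i$ be the local coordinates of $X_i$. On the cube of $X_i$ define

$$f_i=\chi(u)\prod_j\frac{\langle u-u_j,u_i-u_j\rangle}{|u_i-u_j|^2},\qquad H_i=\prod_j\frac{4\sqrt d}{|u_i-u_j|},$$

where $j$ runs over the other observations in that cube. Put $f_i=0$ elsewhere. Then $f_i(X_j)=I_{[i=j]}$.

In local coordinates, the norm $\sum_{|\gamma|\le\lceil s\rceil}\sup|\partial^\gamma f|/\gamma!$ is submultiplicative. Each linear factor has norm at most $2\sqrt d/|u_i-u_j|$. So $f_i$ has norm at most $C2^{1-k}H_i$ if its cube contains $k$ observations. Since $k2^{1-k}\le1$, the function

$$f=\sum_{i:\,H_i\le H}Y_if_i$$

has norm at most $CaH$ on every cube. After rescaling, $f\in\mathcal F_s$ if $H=c_0h^s/a$ with a small constant $c_0$. Hence

$$R_N\le\frac{a^2}N\sum_{i=1}^NI_{[H_i>H]}.$$

Put $\eta=d(1-1/\log N)$. The mean of $|u_1-u|^{-\eta}$ over $u\in[1/4,3/4]^d$ is at most $C\log N$. By independence,

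$$\mathbf EH_1^\eta\le(1+Ch^d\log N)^N\le C.$$

Therefore $\mathbf P\{H_1>H\}\le C_4H^{-d}$ for $0<H\le N^2$.

First choose $a$ so that $H^d=2C_4N$. Then $R_N=0$ with probability at least $1/2$, and $a^2\ge ch^{2s}N^{-2/d}$. This gives the first term in (13).

Next choose $a$ so that $a^{d+2}=c_0^dh^{sd}\lambda/(2C_4)$. We may assume that this value exceeds the previous one, so that $H\le N^2$. Then $\mathbf ER_N\le\lambda/2$, and $R_N\le\lambda$ with probability at least $1/2$. This gives the second term. □
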